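# Sharp Efficiency Bounds for Minimum Extended Bregman Divergence Estimators under Model Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Basu–Lindsay approach, the data and the model are smoothed with the same kernel before a divergence is minimized. Basak and Basu combined this approach with the extended Bregman divergence, whose generating function can be chosen freely. We determine how much this freedom can achieve, in terms of first-order asymptotic variance, in two classes of symmetric location models with known scale. Let the kernel be Gaussian with bandwidth $h\to0$. Suppose that the score is bounded, has regular tails, and is analytic in a strip of half-width exceeding $2b$ apart from simple poles at $\pm ib$, as in the Student and logistic models. Then every fixed divergence loses efficiency of order at least $h^4$, whereas the least loss over the whole class is $(K+o(1))e^{-4b^2/h^2}$. We find $K$ in closed form; it equals $3\pi/8$ for the logistic model. For a standard normal location model with gross-error sensitivity at most a fixed $M>\sqrt{\pi/2}$, the least variance exceeds Hampel's bound by an amount of exact order $h^3(\log 1/h)^{-3/2}$. With the Laplace kernel, the first loss vanishes exactly when an explicit differential inequality holds, and the second vanishes at every bandwidth.

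**Keywords**— Extended Bregman divergence, GSB divergence, Basu and Lindsay approach, Asymptotic efficiency, Hampel's bound, Szegő's theorem

## 1 Introduction

Minimum divergence methods allow the statistician to balance efficiency against robustness through the choice of the divergence. In continuous models, many divergences require a density estimate. Beran (1977) compared a kernel estimate directly with the model, which forces the bandwidth to shrink. Basu and Lindsay (1994) smoothed the model with the same kernel. This gives consistency at a fixed bandwidth, but it may cost efficiency. Their transparent kernels avoid the cost, the main example being the Gaussian kernel in the normal model. For discussion of the scarcity of such examples, see Ghosh and Basu (2017) and Al Mohamad (2018).

Basak and Basu (2022) introduced the extended Bregman divergence. In a sequel, which we call BB, they applied it to continuous models through the Basu–Lindsay approach. They suggested that new generating functions can improve the compromise between efficiency and robustness, and supported this with simulations for their three-parameter GSB family. Purkayastha and Basu (2020) studied new generating functions without smoothing. Roy et al. (2026) optimized the variance within the generalized alpha-beta family under a breakdown constraint. These works leave open how much of the loss caused by smoothing can be recovered by choosing the divergence.

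We answer this question for two classes of symmetric location models with known scale. The first three results concern the Gaussian kernel as $h\to0$.

1. For bounded scores with poles at $\pm ib$ (Assumptions 1 and 2 below), a fixed divergence loses efficiency of order at least $h^4$. This includes every fixed member of the GSB family.
2. In the same models, a divergence adapted to $h$ can reduce the loss to $(K+o(1))e^{-4b^2/h^2}$. No extended Bregman divergence does better, and $K$ is explicit.
3. For a normal mean, the class misses Hampel's (1974) optimal bounded-influence variance by an amount of exact order $h^3(\log1/h)^{-3/2}$.
4. With the Laplace kernel, the gap in item 3 is zero for every $h$, and we determine exactly when the gap in item 2 is zero.

The exponent in item 2 has a simple explanation. The influence function is the smoothing of a function with the sign of its argument, and this sign constraint limits how far the smoothing can be undone. At frequency $\xi$ the score has size $e^{-b\xi}$, and undoing the smoothing multiplies it by $e^{h^2\xi^2/2}$. The product stays bounded only up to $\xi=2b/h^2$.

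Our tools are classical. We invert Gaussian smoothing by imaginary shifts (Hirschman and Widder, 1955), a device used in measurement error models by Stefanski and Cook (1995). The constant $K$ comes from Szegő's extremal problem (see Garnett, 1981), transferred to a strip. Harmonic measure plays a similar role in numerical analytic continuation (Trefethen, 2020).

Section 2 describes the estimation scheme. Section 3 treats a fixed divergence, and Section 4 optimizes over all divergences. Section 5 deals with bounded influence under the normal model, and Section 6 with the Laplace kernel. Section 7 concludes.

## 2 The Extended Bregman Divergence and the Estimation Scheme

Consider the model $f_\theta=f(\cdot-\theta)$. Here $f$ is an even, positive, continuously differentiable density, and $f'$ is bounded and negative on $(0,\infty)$. Write $u=-f'/f$ for the score and $\|\cdot\|$ for the norm of $L^2(f)$. We assume $I=\|u\|^2<\infty$. The letters $c,C,\varepsilon$ denote positive constants that may change from line to line.

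Let $W$ denote convolution with the kernel. Until Section 6, the kernel is the $N(0,h^2)$ density $\gamma_h$. Put $f^*=Wf$ and $\tilde u=-(f^*)'/f^*$, and let $g_n^*$ be the kernel density estimate.

For $k>0$ and $\psi\in C^2(0,\infty)$ with $\psi''>0$, the extended Bregman divergence is

$$D^{(k)}_\psi(g,f)=\int\left\{\psi(g^k)-\psi(f^k)-(g^k-f^k)\psi'(f^k)\right\}dx .$$

Differentiating $D_\psi^{(k)}(g_n^*,f_\theta^*)$ gives the estimating equation

$$\int\left\{(g_n^*/f_\theta^*)^k-1\right\}w(f_\theta^*)\,\tilde u_\theta\, f_\theta^*\,dx=0,\qquad w(t)=k^2t^{2k-1}\psi''(t^k). \tag{1}$$

For the GSB divergence, $w(t)=(1+\alpha)t^\alpha+A^2\beta^2t^{2A-1}e^{\beta t^A}$, where $A=1+\lambda(1-\alpha)$.

Set $\varphi=w(f^*)\tilde u$. Linearizing (1) at $\theta=0$ gives the influence function and the asymptotic variance at the model:

$$\mathrm{IF}=\frac{W\varphi}{J},\qquad V=\frac{\|W\varphi\|^2}{J^2},\qquad J=\int\varphi\,\tilde u f^*. \tag{2}$$

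For the GSB family, these are the expressions in Lemma 1 and Theorem 1 of BB. **All our results concern the quantities in (2).** The efficiency is $\mathrm{eff}=1/(IV)$.

When $k=1$, equation (1) reads $\sum_i(W\varphi)(X_i-\theta)=0$. For the bounded $\varphi$ constructed below, this equation has a bounded score with a bounded derivative. Standard M-estimation theory then gives a consistent root with asymptotic variance $V$. For other $k$, identifying $V$ with the limiting variance requires regularity conditions such as those in BB.

Let $\mathcal C_h$ be the cone of odd continuous functions $\varphi$ that are positive on $(0,\infty)$, with $W|\varphi|$ finite and $W\varphi\in L^2(f)$. If either of the last two conditions fails, we set $\mathrm{eff}=0$. For odd $\varphi$,

$$W\varphi(y)=\int_0^\infty\{\gamma_h(x-y)-\gamma_h(x+y)\}\,\varphi(x)\,dx, \tag{3}$$

and the expression in braces is positive for $x,y>0$.

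**Lemma 1.**

*(i) Every divergence with positive efficiency has $\varphi\in\mathcal C_h$, $J=\int(W\varphi)uf$, and*
$$1-\mathrm{eff}=I^{-1}\min_{c>0}\|u-cW\varphi\|^2 .$$

*(ii) Let $\varphi$ be odd, bounded, continuously differentiable and positive on $(0,\infty)$, with $\varphi'(0)>0$. Then, for every $k>0$, it arises from some $\psi$.*

*Proof.* Applying (3) to $-f'$ shows that $\tilde u>0$ on $(0,\infty)$. Since $\tilde uf^*=W(uf)$, equation (3) and Tonelli's theorem give $J=\int(W\varphi)uf>0$. The formula for the efficiency follows by projecting $u$ on $W\varphi$.

For (ii), note that $f^*$ decreases strictly on $[0,\infty)$ and that $(f^*)''(0)=-2\int_0^\infty\gamma_h'f'<0$. Hence $w(f^*(x))=\varphi(x)/\tilde u(x)$ defines a positive continuous function on $(0,f^*(0)]$. Extend it by a constant, and solve the second relation in (1) for $\psi''$. ∎

## 3 Efficiency of a Fixed Divergence

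In this section and the next we make the following assumptions.

1. The score $u$ is bounded, and $u(y)\ge cy/(1+y^2)$ for $y>0$.
2. For some $b>0$ and $b_1>2b$, the score extends meromorphically to $|\operatorname{Im}z|<b_1$, and its only poles there are simple poles at $\pm ib$. In this strip, $u(z)$ and $zu'(z)$ are bounded for $|\operatorname{Re}z|\ge1$.

Since $u$ is odd and real on the line, both poles have the same real residue $r$. Boundedness of $u$ gives $f(y)\ge ce^{-C|y|}$. The assumptions hold for the logistic and hyperbolic secant models, and for every Student $t_\nu$ model.

Let $\mathcal E$ be the class of entire functions satisfying $|\tau(x+it)|\le Ce^{-\varepsilon x^2+Ct^2}$ for some $C,\varepsilon$. For $\tau\in\mathcal E$ and small $h$, define

$$\tau_h(z)=\int\tau(z+it)\,\gamma_h(t)\,dt .$$

The density $\gamma_h(s)\gamma_h(t)$ is rotation invariant, so the mean value property gives $W\tau_h=\tau$. Also $\tau_h\to\tau$ pointwise, and $\tau_h$ satisfies a bound of the type defining $\mathcal E$, uniformly in small $h$. A shift of contour gives, for real $\xi$,

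$$W(e^{i\xi\cdot}\tau)(x)=e^{-h^2\xi^2/2}\,e^{i\xi x}\,(W\tau)(x+ih^2\xi). \tag{4}$$

**Lemma 2.**

*(i) If $\varphi\in\mathcal C_h$ and $|T(y)|\le Ce^{-\varepsilon y^2}$, then $\int T\,W\varphi=\int(WT)\varphi$.*

*(ii) Suppose that $\varphi_h\in\mathcal C_h$ and $\|u-W\varphi_h\|\to0$ along a sequence $h\to0$. Then $\int v\varphi_h\to\int vu$ for every continuous $v$ with $|v(x)|\le C|x|e^{-\varepsilon x^2}$.*

*Proof.* By (3), $W\varphi(y)\ge c_h\int_y^{y+2}\varphi$ for $y\ge1$. Integrate this against $e^{-\varepsilon y^2}$, using $W\varphi\in L^2(f)$ and the lower bound on $f$. We obtain $\int e^{-\varepsilon x^2}|\varphi|<\infty$ for every $\varepsilon>0$. Fubini's theorem then gives (i).

For $\tau\in\mathcal E$, the integrals $\int|\tau_h|^2/f$ are bounded. Therefore
$$\int\tau\varphi_h=\int\tau_hW\varphi_h\to\int\tau u .$$
Take $\tau(x)=xe^{isx-\varepsilon x^2/2}$ with $s\in\mathbb R$. By Lévy's continuity theorem, the positive measures $x\varphi_h(x)e^{-\varepsilon x^2/2}dx$ converge weakly to $xu(x)e^{-\varepsilon x^2/2}dx$. The function $v(x)e^{\varepsilon x^2/2}/x$ is bounded, and it is continuous except possibly at $0$. This proves (ii). ∎

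**Theorem 1.** *Under Assumptions 1 and 2, fix a divergence with weight $w$ and let $h\to0$. If $w$ is not constant on $(0,f(0)]$, then $\liminf(1-\mathrm{eff})>0$. If it is constant there, then*

$$1-\mathrm{eff}=(c_f+o(1))h^4,\qquad c_f=I^{-1}\min_{a\in\mathbb R}\|u''-uu'-au\|^2>0 .$$

*Proof.* Suppose that $\mathrm{eff}\to1$ along a sequence. By Lemmas 1 and 2, there are $c_h>0$ such that $c_hw(f^*)\tilde u\to u$ weakly on compact subsets of $(0,\infty)$. Since $w(f^*)\tilde u\to w(f)u$ locally uniformly, $w(f)$ must be constant.

If $w$ is constant, we may take $\varphi=\tilde u$. Every ratio $f^{(j)}/f$ is bounded, and $f(x+s)\le e^{C|s|}f(x)$. Taylor expansion therefore gives, uniformly on the line,

$$\tilde u=u+\tfrac{h^2}{2}(u''-2uu')+O(h^4),\qquad W\tilde u=u+h^2(u''-uu')+O(h^4).$$

This yields the expansion of the efficiency.

If $c_f=0$, integration gives $u'-u^2/2=-a\log f+\text{const}$. The left side is bounded, so $a=0$. Then $u'=u^2/2+u'(0)$ with $u'(0)>0$, which contradicts the boundedness of $u$. ∎

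## 4 The Best Attainable Efficiency

Let $e(h)$ be the supremum of the efficiency over all $\psi$ and $k$. Define the probability density $\omega$ and the associated geometric mean by

$$\omega(x)=\frac1{2b\cosh(\pi x/2b)},\qquad \mathsf G(v)=\exp\int\omega\log v .$$

The map $\zeta(z)=\tanh\{\pi(z-ib)/4b\}$ takes the strip $0<\operatorname{Im}z<2b$ onto the unit disc. The harmonic measure of the strip at $ib$ has density $\omega/2$ on each boundary line. We shall use

$$\mathsf G(\omega)=\frac1{4b},\qquad \mathsf G(x^2+b^2)=\left(\frac{4b}{\pi}\right)^2. \tag{5}$$

For the first identity, note that $Y=\sinh(\pi X/2b)$ is standard Cauchy when $X\sim\omega$, and $E\log(1+Y^2)=\log4$. The second is Poisson's formula for $\log|(z-ib)/\zeta(z)|$.

The next lemma is a version of Szegő's theorem for the class $\mathcal E$.

**Lemma 3.** *Let $m_0,m_1$ be continuous on $\mathbb R\setminus\{0\}$, with $m_j(x)\ge c\min(1,x^4)e^{-Cx^2}$ and $\mathsf G(m_j)<\infty$. For every $\eta>0$ there is $\tau\in\mathcal E$ such that, for real $x\neq0$,*

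$$|\tau(x)|\le m_0(x),\qquad|\tau(x+2ib)|\le m_1(x),\qquad|\tau(ib)|^2\ge e^{-\eta}\,\mathsf G(m_0)\mathsf G(m_1).$$

*Proof.* Choose $q(z)=c'z^4(z-2ib)^4e^{-Nz^2}$ with $|q|\le m_j$ on the respective boundary lines. Poisson's formula holds for $\log|q|$.

Transfer the boundary function $\log(m_j/|q|)$ to the circle by $\zeta$. The result is nonnegative and integrable, and it is continuous except at four points at most. It can therefore be approximated in mean, from below and with a strict margin, by the real part of a polynomial $Q$.

The function $F=e^{Q\circ\zeta}$ is holomorphic, bounded, and bounded away from zero on a slightly wider strip. Put
$$F_\sigma(z)=\int F(x)\gamma_\sigma(z-x)\,dx .$$
This function is entire, with $|F_\sigma(x+it)|\le Ce^{t^2/2\sigma^2}$. For $z$ in the closed strip, a shift of contour gives $F_\sigma(z)=\int F(z-s)\gamma_\sigma(s)\,ds$. Thus $F_\sigma\to F$ uniformly there as $\sigma\to0$. For a close enough choice of $Q$ and small $\sigma$, the function $\tau=qF_\sigma$ has the required properties. ∎

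**Theorem 2.** *Under Assumptions 1 and 2, as $h\to0$,*

$$1-e(h)=(K_f+o(1))\,e^{-4b^2/h^2},\qquad K_f=\frac{\pi^4r^4}{32\,b^3I}\;\mathsf G(f/u^2).$$

*The same formula holds if $k$ is fixed at any positive value. The asymptotic rate and constant are achieved by estimators with bounded influence functions.*

*Proof.* Write

$$\Omega=\frac{2b}{h^2},\qquad\delta=e^{-2b^2/h^2}=e^{-b\Omega}=e^{-h^2\Omega^2/2},\qquad \ell_0=\frac{\pi^4r^4\,\mathsf G(f/u^2)}{(4b)^3}.$$

Then $IK_f=2\ell_0$. By Lemma 1, we must show that the least value of $\|u-W\varphi\|^2$ is $(2\ell_0+o(1))\delta^2$, and that it can be approached by functions as in Lemma 1(ii).

**Lower bound.** Suppose that $\varphi_h\in\mathcal C_h$ and $\|u-W\varphi_h\|/\delta\to D<\infty$ along a sequence $h\to0$. Apply Lemma 3 with

$$m_0=(f\omega)^{1/2},\qquad m_1=\min(\omega/|u|,\,n|x|).$$

The resulting $\tau$ satisfies

$$\int|\tau|^2/f\le1,\qquad\int|\tau(x+2ib)|\,|u(x)|\,dx\le1. \tag{6}$$

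Fix $s\in\mathbb R$, and put $t=e^{-sb}$. Let $\chi$ be $e^{isz}\tau(z)$, multiplied by a constant of modulus one so that $ir\chi(ib)\ge0$. We use the test function

$$T(y)=\operatorname{Re}\{e^{i\Omega y}\chi_h(y)\}.$$

Moving the contour to $\operatorname{Im}z=2b$ picks up the pole at $ib$ and leaves a remainder $O(\delta^2)$. Hence

$$\int Tu=\delta\{2\pi|r||\tau(ib)|\,t+o(1)\}.$$

By (4), $WT(x)=\delta\operatorname{Re}\{e^{i\Omega x}\chi(x+2ib)\}$. Apply Lemma 2 with $v(x)=\operatorname{sgn}(x)|\tau(x+2ib)|$ and use (6). This gives

$$\left|\int T\,W\varphi_h\right|\le\delta t^2\int|\tau(x+2ib)|\,|\varphi_h(x)|\,dx\le\delta\{t^2+o(1)\}.$$

By the Riemann–Lebesgue lemma, $\int T^2/f\to\frac12\int|\tau|^2/f\le\frac12$. The Cauchy–Schwarz inequality, applied to $\int T(u-W\varphi_h)$, now yields

$$2\pi|r||\tau(ib)|\,t-t^2\le D/\sqrt2 .$$

Taking $t=\pi|r||\tau(ib)|$ gives $D\ge\sqrt2\,\pi^2r^2|\tau(ib)|^2$. Finally, let $\eta\to0$ and $n\to\infty$. By (5),
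$$\mathsf G(m_0)\mathsf G(m_1)\to(4b)^{-3/2}\,\mathsf G(f/u^2)^{1/2},$$
and so $D^2\ge2\ell_0$.

**Upper bound.** Fix $\ell>\ell_0$.

*Step 1: choice of an amplitude.* Apply Lemma 3 with

$$m_0=\rho\,(x^2+b^2)^{1/2}\min(|u|,nx^4),\qquad m_1=(x^2+b^2)^{1/2}(\ell\omega/f)^{1/2}.$$

As $\rho\uparrow1$ and $n\to\infty$, equation (5) shows that $\mathsf G(m_0)\mathsf G(m_1)\to r^2(\ell/\ell_0)^{1/2}>r^2$. We may thus fix $\rho<1$, $n$ and $\eta$ so that $|\tau(ib)|\ge|r|$. After multiplying $\tau$ by a constant of modulus at most one, we have $\tau(ib)=-r$.

The function $a(z)=\tau(z)/(z-ib)$ has residue $-r$ at $ib$, and it satisfies

$$|a|\le\rho|u|\ \text{ on }\mathbb R,\qquad a(z)=O(z^4)\ \text{ at }0,\qquad\int|a(x+2ib)|^2f(x)\,dx\le\ell. \tag{7}$$

Choose $N$ so that
$$2\kappa:=\frac{1-\rho}{1+\rho}-\frac{2\rho^{N+1}}{1-\rho}>0 .$$
Truncating the Poisson kernel shows that

$$1+2\operatorname{Re}\sum_{j=1}^Nz^j\ge2\kappa\qquad(|z|\le\rho). \tag{8}$$

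Next choose $a_2,\dots,a_N\in\mathcal E$ such that, on $\mathbb R$,

$$2\sum_{j=2}^N\left|a_j-a^j/u^{j-1}\right|\le\kappa|u|. \tag{9}$$

To do this, note that $a^j/(xu^{j-1})$ is continuous with Gaussian decay. Convolve it with a sufficiently narrow Gaussian, multiply by $x$, and use Assumption 1. None of the choices in this step depends on $h$.

*Step 2: the approximation.* Define

$$u_0(z)=\frac{2rz}{z^2+b^2},\qquad v=u-u_0,\qquad R(z)=\delta e^{i\Omega z}a(z+2ib),\qquad\tilde R(z)=\overline{R(\bar z)}.$$

The functions $R$ and $\tilde R$ have residue $-r$ at $-ib$ and $ib$, respectively. Hence $P=u_0+R+\tilde R$ is entire. It satisfies $|P(x+it)|\le C_he^{Ct^2}$, with $C$ independent of $h$. Fix $b_2\in(2b,b_1)$. Then $v$ is holomorphic and bounded on $|\operatorname{Im}z|\le b_2$.

For small $h$, define the bounded, smooth, real functions

$$\varphi_1(x)=\int P(x+it)\gamma_h(t)\,dt,\qquad\varphi_2(x)=\int_{-b_2}^{b_2}v(x+it)\gamma_h(t)\,dt,$$

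$$\varphi_3(x)=2\operatorname{Re}\sum_{j=2}^Ne^{ij\Omega x}a_j(x).$$

The mean value property gives $W\varphi_1=P$. Applied on the disc of radius $b_2$, it also gives
$$W\varphi_2=v+O(e^{-b_2^2/2h^2})=v+o(\delta).$$
By (4), $W\varphi_3=O(\delta^4)$. Consequently, uniformly in $y$,

$$W(\varphi_1+\varphi_2+\varphi_3)(y)-u(y)=2\delta\operatorname{Re}\{e^{i\Omega y}a(y+2ib)\}+o(\delta).$$

Let $\varphi$ be the odd part of $\varphi_1+\varphi_2+\varphi_3$. Taking odd parts commutes with $W$ and does not increase $\|\cdot\|$. By (7) and the Riemann–Lebesgue lemma,

$$\|u-W\varphi\|^2\le(2\ell+o(1))\,\delta^2. \tag{10}$$

*Step 3: the sign constraint.* Call a family of functions $d_h$ *negligible* if
$$\sup_{x>0}\frac{|d_h(x)-d_h(-x)|}{u(x)}\to0 .$$
By Assumption 1, it is sufficient that $\sup(1+|x|)|d_h(x)|\to0$ and $\sup_{|x|\le1}|d_h'(x)|\to0$. We claim that

$$\varphi_1+\varphi_2-u-2\operatorname{Re}\{e^{i\Omega x}a(x)\}\quad\text{is negligible}. \tag{11}$$

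First, $|v'(x+it)|\le C/(1+|x|)$ for $|t|\le b_2$, and $|v|\le C|u|$ on $\mathbb R$. It follows that $\varphi_2-v$ is negligible.

To treat $\varphi_1$, observe that

$$R(x+it)\gamma_h(t)=e^{i\Omega x}\,a\big(x+i(t+2b)\big)\,\gamma_h(t+2b).$$

The three terms $u_0,R,\tilde R$ are therefore weighted by Gaussians centred at $t_0=0,-2b,2b$, respectively. For each term, retain only the integral over $|t-t_0|\le b/2$. The retained part of $u_0$ differs from $u_0(x)$ by a negligible function, by the argument used for $v$. The retained parts of $R$ and $\tilde R$ add up to $2\operatorname{Re}\{e^{i\Omega x}a^h(x)\}$, where

$$a^h(x)=\int_{-b/2}^{b/2}a(x+is)\gamma_h(s)\,ds .$$

We now bound the discarded part. At distance at least $h^2$ from $\pm ib$, each of the three integrands and its $x$-derivative is at most

$$Ch^{-4}(1+|x|)^{-1}e^{Ct^2}\gamma_h(t-t_0),$$

and it is integrated only over $|t-t_0|>b/2$. On the two circles of radius $h^2$ about $\pm ib$, we have $\delta e^{\Omega|t|}\le e^{2b}$. The maximum principle therefore gives $|P|+|P'|\le Ch^{-4}$ inside these circles, where $\gamma_h(t)$ is exponentially small. Hence the discarded part and its derivative are $O(e^{-c/h^2}/(1+|x|))$, and this part is negligible.

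It remains to consider $d_h=e^{i\Omega x}(a^h-a)$. Second-order Taylor expansion in $s$ gives $|d_h(x)|\le Ch^2e^{-\varepsilon x^2}$. Since $a$ has a zero of order at least four at the origin, for $|x|\le1$ it also gives

$$|d_h(x)|\le C(h^2x^2+h^4),\qquad|d_h'(x)|\le C(x^2+h^2).$$

Use the derivative bound for $0<x\le h$ and the bound on $d_h$ for $h\le x\le1$. In both ranges, $|d_h(x)-d_h(-x)|\le Ch^2x$. Thus $d_h$ is negligible, and (11) follows.

Now apply (8) with $z=e^{i\Omega x}a(x)/u(x)$, together with (9) and (11). This shows that $\varphi_1+\varphi_2+\varphi_3$ is the sum of a negligible function and a function whose ratio to $u$ is at least $\kappa$. For small $h$, we conclude that $\varphi\ge\kappa u/2$ on $(0,\infty)$. In particular, $\varphi'(0)>0$.

Lemma 1(ii) now applies for every $k$, and $W\varphi$ is bounded. Letting $\ell\downarrow\ell_0$ in (10) completes the proof. ∎

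**Example 1. (Logistic Model):** Here $u=\tanh(y/2)$, $b=\pi$, $r=2$ and $I=1/3$. We have $f/u^2=1/\{4\sinh^2(y/2)\}$. Since $E\log|Y|=0$ for standard Cauchy $Y$, it follows that $\mathsf G(f/u^2)=1/4$. Therefore

$$1-e(h)\sim\frac{3\pi}{8}\,e^{-4\pi^2/h^2}.$$

For comparison, $u''-uu'=u^3-u$, and $u(X)$ is uniform on $(-1,1)$ under the model. Theorem 1 shows that the best fixed divergence loses $(12/175+o(1))h^4$.

**Example 2. (Hyperbolic Secant Model):** For $f(y)=\frac12\operatorname{sech}(\pi y/2)$, we have $b=r=1$, $I=\pi^2/8$ and $\mathsf G(f/u^2)=4/\pi^2$. Hence $1-e(h)\sim e^{-4/h^2}$.

**Example 3. (Student Models):** For $t_\nu$ we have $b=\sqrt\nu$, so the least loss has exact order $e^{-4\nu/h^2}$. For the Cauchy model, $r=1$, $I=1/2$ and $f/u^2=(1+y^2)/(4\pi y^2)$. Malmsten's integral

$$\int_0^\infty\frac{\log x}{\cosh x}\,dx=\pi\log\frac{\sqrt{2\pi}\,\Gamma(3/4)}{\Gamma(1/4)}$$

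gives $\mathsf G(y^2)=64\pi^4/\Gamma(1/4)^8$. Combining this with (5), we obtain

$$1-e(h)\sim\frac{\Gamma(1/4)^8}{256\pi^3}\,e^{-4/h^2}.$$

## 5 Bounded Influence under the Normal Model

Let $f$ now be the standard normal density. The Gaussian kernel permits full efficiency in this model, so the relevant question is how much efficiency survives a bound on the influence function.

Fix $M>\sqrt{\pi/2}$, and define

$$\Psi_a(y)=\max\{-M,\min(ay,M)\},\qquad m(a)=\int\Psi_a(y)\,yf(y)\,dy .$$

The function $m$ has a positive derivative and increases from $0$ to $M\sqrt{2/\pi}>1$. Let $a$ solve $m(a)=1$, and put $d=M/a$. Hampel's (1974) bound is $V_0(M)=\|\Psi_a\|^2$. Indeed, whenever $\int\Psi yf=1$ and $|\Psi|\le M$,

$$\|\Psi\|^2-V_0(M)=\|\Psi-\Psi_a\|^2+2\int(ay-\Psi_a)(\Psi_a-\Psi)f, \tag{12}$$

and the last integrand is nonnegative.

Let $V_h(M)$ be the infimum of $V$ over all extended Bregman divergences with $\sup|\mathrm{IF}|\le M$.

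**Theorem 3.** *For the Gaussian kernel and fixed $M>\sqrt{\pi/2}$, there are $c,C>0$ such that, for all small $h$,*

$$\frac{c\,h^3}{(\log1/h)^{3/2}}\le V_h(M)-V_0(M)\le\frac{C\,h^3}{(\log1/h)^{3/2}}.$$

*Proof.* **Lower bound.** Normalize $\varphi$ so that $\Psi=W\varphi$ is the influence function, and suppose that $|\Psi|\le M$.

We first bound the mass of $\varphi$. Put $p(x)=x/(1+|x|^3)$. For $x>0$ and $h\le1$, restricting the integral in (3) to $[x+h,x+2h]$ gives

$$Wp(x)\ge c\,\min(1,x/h)\,\frac{x+h}{1+x^3}\ge c\,p(x).$$

By (3) and Tonelli's theorem,

$$\int p\,\varphi\le C\int(Wp)\varphi=C\int p\,\Psi\le C. \tag{13}$$

Choose a nonzero even Schwartz function $\chi$ whose Fourier transform is nonnegative and supported in $1\le|\xi|\le2$. All its moments vanish. However, $\int|s|\chi(s)\,ds$ is a nonzero multiple of $\int\hat\chi(\xi)\xi^{-2}d\xi$, so it does not vanish. Set

$$\Lambda=3h^{-1}\sqrt{\log1/h},\qquad T(y)=\chi(\Lambda(y-d)).$$

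Since $\Psi_a(y)=\frac a2(|y+d|-|y-d|)$, we have $|\int T\Psi_a|\ge c\Lambda^{-2}$ for small $h$.

Next, $WT(x)=\chi^*(\Lambda(x-d))$, where $\widehat{\chi^*}(\xi)=\hat\chi(\xi)e^{-h^2\Lambda^2\xi^2/2}$. Two integrations by parts give

$$|\chi^*(s)|+|(\chi^*)'(s)|\le\frac{C(1+h\Lambda)^4h^{9/2}}{1+s^2}.$$

The odd part of $WT$ is therefore bounded in modulus by $C\Lambda(1+h\Lambda)^4h^{9/2}|p|$. By (13),

$$\int T\Psi=\int(WT)\varphi=o(\Lambda^{-2}).$$

Hence $|\int T(\Psi-\Psi_a)|\ge c\Lambda^{-2}$. The region $|y-d|>1$ contributes $O(\Lambda^{-3})$ to this integral. By the Cauchy–Schwarz inequality, the remaining region contributes at most $C\Lambda^{-1/2}\|\Psi-\Psi_a\|$. Thus $\|\Psi-\Psi_a\|^2\ge c\Lambda^{-3}$, and (12) gives the lower bound.

**Upper bound.** Now put $\Lambda=h^{-1}\sqrt{\log1/h}$. Take an even Schwartz probability density $\kappa$ with $\hat\kappa$ supported in $[-1,1]$, and let $\kappa_\Lambda(x)=\Lambda\kappa(\Lambda x)$. Define $L$ by
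$$\hat L(\xi)=\hat\kappa(\xi/\Lambda)e^{h^2\xi^2/2}.$$
Then $L$ is even, $\int L=1$ and $WL=\kappa_\Lambda$. Three integrations by parts give

$$\int|x||L(x)|\,dx\le C\Lambda^{-1}h^{-1/2}(1+h\Lambda)^6\to0 .$$

For $a'$ near $a$, let $\varphi=\Psi_{a'}*L$. The last bound shows that $\varphi-\Psi_{a'}\to0$ uniformly, and that $\varphi'-a'\to0$ uniformly on $|x|\le d/2$. Thus $\varphi$ satisfies the conditions of Lemma 1(ii).

The function $\Psi=W\varphi=\Psi_{a'}*\kappa_\Lambda$ satisfies $|\Psi|\le M$ and $\int\Psi yf=m(a')+O(\Lambda^{-2})$. We can therefore choose $a'=a+O(\Lambda^{-2})$ so that this integral equals one. Then $\Psi$ is the influence function.

Put $d'=M/a'=d+O(\Lambda^{-2})$. Since $\kappa$ is even and rapidly decreasing,

$$|\Psi(y)-\Psi_{a'}(y)|\le C\Lambda^{-1}\big(1+\Lambda\,\big||y|-d'\big|\big)^{-3}.$$

Also, $\Psi_{a'}-\Psi_a$ is $O(\Lambda^{-2})$ and vanishes for $|y|>\max(d,d')$. Since $|ay-\Psi_a(y)|=a(|y|-d)_+$, both terms on the right of (12) are $O(\Lambda^{-3})$. ∎

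## 6 The Laplace Kernel

The preceding losses depend on the kernel. Let $W$ now be convolution with $e^{-|x|/h}/(2h)$. This kernel is even and strictly decreasing on $(0,\infty)$, so Lemma 1 holds with the same proof. We use the familiar inversion formula $W(\Psi-h^2\Psi'')=\Psi$, valid when $\Psi$ is smooth and both $\Psi$ and $\Psi''$ are bounded.

**Theorem 4.** *Use the Laplace kernel with any bandwidth $h>0$.*

*(i) Under Assumptions 1 and 2, $e(h)=1$ if and only if $u-h^2u''\ge0$ on $(0,\infty)$. This holds for all $h$ in the logistic and hyperbolic secant models. In the $t_\nu$ model it holds exactly when $h^2\le8\nu$.*

*(ii) In the standard normal model, $V_h(M)=V_0(M)$ for every $M>\sqrt{\pi/2}$.*

*Proof.* (i) Suppose that the inequality holds. Then $\varphi=u-h^2u''+\epsilon u$ satisfies Lemma 1(ii) for every $\epsilon>0$, and $W\varphi=u+\epsilon Wu\to u$ as $\epsilon\to0$.

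If the inequality fails, take a nonzero smooth $\chi\ge0$ with compact support in an interval of $(0,\infty)$ where $u-h^2u''<0$. Put $T=\chi-h^2\chi''$. Then $\int Tu<0$, whereas $\int T\,W\varphi=\int\chi\varphi\ge0$ for all $\varphi\in\mathcal C_h$. Hence $\|u-W\varphi\|$ is bounded away from zero.

The logistic and hyperbolic secant scores are concave on $(0,\infty)$. For $t_\nu$, with $q=\nu/(\nu+y^2)$,

$$u-h^2u''=u\left\{1+\frac{2h^2}{\nu}\,q(4q-1)\right\},$$

and the minimum of $q(4q-1)$ on $(0,1)$ is $-1/16$.

(ii) The function $\Psi=\Psi_{a'}*\gamma_\sigma$ is odd, increasing, concave on $(0,\infty)$ and bounded by $M$. Thus $\varphi=\Psi-h^2\Psi''$ satisfies Lemma 1(ii). Let $\sigma\to0$, and choose $a'\to a$ so that $\int\Psi yf=1$. Then $V=\|\Psi\|^2\to V_0(M)$. The reverse inequality is (12). ∎

## 7 Conclusion

For the location models considered here, these results give the first-order limits of extended Bregman estimation under model smoothing. With the Gaussian kernel, adapting the generating function to the bandwidth reduces a loss of order $h^4$ to an exponentially small one, whose exponent and constant are determined by Theorem 2. For robust estimation of a normal mean, the unavoidable loss has the order given by Theorem 3. The Laplace kernel removes these losses under the conditions of Theorem 4.

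The divergences we construct depend on the model and the bandwidth, and we make no claim about their finite-sample behaviour. Unknown scale is not covered, and the leading constant in Theorem 3 remains undetermined.

## References

Al Mohamad, D. (2018). Towards a better understanding of the dual representation of phi divergences. *Statistical Papers* 59. arXiv:1506.02166.

Basak, S. and Basu, A. (2022). The extended Bregman divergence and parametric estimation. *Statistics* 56. arXiv:2101.09183.

Basak, S. and Basu, A. [BB]. The extended Bregman divergence and parametric estimation in continuous models. Preprint.

Basu, A. and Lindsay, B. G. (1994). Minimum disparity estimation for continuous models: efficiency, distributions and robustness. *Annals of the Institute of Statistical Mathematics* 46, 683–705.

Beran, R. (1977). Minimum Hellinger distance estimates for parametric models. *Annals of Statistics* 5, 445–463.

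Garnett, J. B. (1981). *Bounded Analytic Functions*. Academic Press.

Ghosh, A. and Basu, A. (2017). The minimum S-divergence estimator under continuous models: the Basu–Lindsay approach. *Statistical Papers* 58. arXiv:1408.1239.

Hampel, F. R. (1974). The influence curve and its role in robust estimation. *Journal of the American Statistical Association* 69, 383–393.

Hirschman, I. I. and Widder, D. V. (1955). *The Convolution Transform*. Princeton University Press.

Purkayastha, S. and Basu, A. (2020). On minimum Bregman divergence inference. arXiv:2008.06987.

Roy, S., Basu, S., Ghosh, A. and Basu, A. (2026). Universally optimal robustness-efficiency tradeoffs for a general class of minimum divergence estimators. arXiv:2607.04343.

Stefanski, L. A. and Cook, J. R. (1995). Simulation-extrapolation: the measurement error jackknife. *Journal of the American Statistical Association* 90, 1247–1256.

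Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. *BIT Numerical Mathematics* 60, 901–915.
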